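# The Cost of a Non-Randomized Binomial Test: A Lattice Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A curtailed binomial test stops a treatment once more than $k$ of at most $N$ patients show a side effect. We ask how many more observations the smallest such test needs than the randomized Neyman–Pearson test, when both must separate the rates $\theta_0$ and $\theta_0+\delta$ with fixed error bounds $\alpha,\beta<1/2$. A continuity correction suggests a cost of order $N^{1/2}$. We show that, as $\delta\to0$, the answer depends on the arithmetic of $\theta_0$.

For every $\theta_0\in(0,1)$ we determine, up to absolute constants, the largest cost over the range $[\delta,2\delta]$. The cost is $o(N^{1/2})$ exactly when $\theta_0$ is irrational, and $O(N^{1/4})$ exactly when $\theta_0$ is badly approximable. When $\theta_0$ is uniformly distributed on a compact subinterval of $(0,1)$, the cost multiplied by $\sqrt\delta$ has a limit law that does not depend on $\alpha$, $\beta$ or the interval. This law is given by the Elkies–McMullen distribution of the gaps in $\sqrt n$ modulo one, and the mean cost is asymptotic to $64\sqrt2/(5\pi^2\sqrt\delta)$. The same law holds for almost every fixed $\theta_0$ under logarithmic averaging in $\delta$, while a rational $\theta_0$ gives a uniform law on the scale $1/\delta$.

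## 1. Introduction

A safety protocol for a new treatment usually states two integers: the largest number $N$ of patients to be treated, and the largest number $k$ of side effects to be tolerated. Let $S_n$ count the side effects among the first $n$ patients, each occurring independently with probability $\theta$. The protocol tests

$$H_0:\theta\le\theta_0\quad\text{against}\quad H_1:\theta>\theta_0$$

by stopping as soon as $S_n>k$. We call the design $(N,k)$ *feasible* if, for a specified $\theta_1=\theta_0+\delta$,

$$P_{\theta_0}(S_N>k)\le\alpha,\qquad P_{\theta_1}(S_N\le k)\le\beta. \tag{1}$$

Wang and Boukai (2024) studied this procedure for vaccine monitoring, including its Average Sample Number (ASN) as $\delta\to0$. They deliberately took the non-randomized test as their benchmark, in contrast with the randomized theory of Eisenberg and Ghosh (1980). We ask what that choice costs. Let $N^*$ be the smallest $N$ in a feasible design, and let $N^R$ be the smallest sample size at which some test, possibly randomized, meets both error bounds. Our object is

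$$D=N^*-N^R,$$

a deficiency in the sense of Hodges and Lehmann (1970).

Finding $N^*$ is a classical task in acceptance sampling and in phase II trials. Hald (1967) gave asymptotic formulas for the continuous version of (1), while exact designs are found by search (Guenther, 1969; A'Hern, 2001). Chernick and Liu (2002) stressed that the power is saw-toothed in $N$, so that feasibility can be lost by adding a patient. For confidence intervals, Brown, Cai and DasGupta (2002) analyzed the corresponding oscillations, and Thulin (2014) showed that exactness costs order $N^{1/2}$ observations. An elementary argument gives the same upper bound for $D$. We know of no earlier result on the true order of $D$ or on its distribution.

In Section 2 we reduce the problem to finding the first integer point in a thin wedge. If the vertex were the origin, this would be the problem of the smallest denominator in a short interval, treated by Chen and Haynes (2023), Artiles (2023) and Marklof (2023). We borrow the passage to the space of lattices from the last two papers, from Elkies and McMullen (2004), and from Marklof and Strömbergsson (2010). Here, however, the vertex is a nonlinear function of $\theta_0$ and $\delta$, and the main step is to show that it equidistributes relative to the rescaled lattice. Section 3 gives the order of $D$ and its limit laws. Section 4 contains an example, Section 5 a discussion, and Section 6 the deferred proofs.

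## 2. The Feasible Designs

Fix $\alpha,\beta\in(0,1/2)$ and put

$$z_\alpha=\Phi^{-1}(1-\alpha),\quad z_\beta=\Phi^{-1}(1-\beta),\quad \rho=\frac{z_\alpha}{z_\alpha+z_\beta},\quad \sigma_i=\sqrt{\theta_i(1-\theta_i)}.$$

Unless stated otherwise, implied constants depend only on $\alpha$, $\beta$ and a compact interval $I\subset(0,1)$ containing $\theta_0$. We always take $\delta$ small in terms of the same data.

Let $G_{N,\theta}$ be the linear interpolation of $k\mapsto P_\theta(S_N\le k)$ on $[-1,N]$, and set

$$k_N^-=G_{N,\theta_0}^{-1}(1-\alpha),\qquad k_N^+=G_{N,\theta_1}^{-1}(\beta).$$

A design is feasible exactly when $k_N^-\le k\le k_N^+$. The most powerful level $\alpha$ test uses a random threshold $K\in\{\lfloor k_N^-\rfloor,\lceil k_N^-\rceil\}$ with mean $k_N^-$. Hence $N\ge N^R$ exactly when $k_N^-\le k_N^+$, while $N^*$ is the first $N$ for which $[k_N^-,k_N^+]$ contains an integer.

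The Cornish–Fisher approximations to the two endpoints are

$$\kappa^-(n)=\theta_0n+z_\alpha\sigma_0\sqrt n+c_0,\qquad \kappa^+(n)=\theta_1n-z_\beta\sigma_1\sqrt n+c_1,$$

where

$$c_0=\tfrac16(z_\alpha^2-1)(1-2\theta_0)-\tfrac12,\qquad c_1=\tfrac16(z_\beta^2-1)(1-2\theta_1)-\tfrac12.$$

With $B=z_\alpha\sigma_0+z_\beta\sigma_1$, these curves last cross at the *vertex* $V=(\bar n,\bar k)$ given by

$$\bar n=t^2,\qquad \bar k=\theta_0t^2+z_\alpha\sigma_0t+c_0,\qquad t=\frac{B+\sqrt{B^2-4(c_1-c_0)\delta}}{2\delta}. \tag{2}$$

Note that $\delta t$ is a smooth function of $(\theta_0,\delta)$ up to $\delta=0$, where it equals $(z_\alpha+z_\beta)\sigma_0$. We describe a design by the coordinates

$$x=N-\bar n,\qquad y=k-\bar k-\theta_0x.$$

**Lemma 1.** *There is a constant $C$ such that, for all integers $N$ with $|x|\le36/\delta$,*

$$\Big|k_N^--\bar k-\theta_0x-\frac{\rho\delta}{2}x\Big|\le C\delta,\qquad \Big|k_N^+-\bar k-\theta_0x-\frac{(1+\rho)\delta}{2}x\Big|\le C\delta. \tag{3}$$

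*Moreover, $N^R=\bar n+O(1)$, and every $N\ge\bar n+2/\delta+C$ belongs to a feasible design. In particular, $0\le D\le 2/\delta+O(1)$ and $N^*\asymp\delta^{-2}$.*

The proof is in Section 6. The feasible designs near $V$ thus fill a wedge whose two slopes differ by $\delta/2$, whatever the values of $\alpha$, $\beta$ and $\theta_0$.

**Remark 1.** Expanding (2) gives the classical type of correction (cf. Hald, 1967),

$$N^R=\frac{B^2}{\delta^2}+\frac{(z_\alpha^2-z_\beta^2)(1-2\theta_0)}{3\delta}+O(1). \tag{4}$$

The first term is the usual normal approximation. If $\alpha<\beta$, $\theta_0<1/2$ and $\delta$ is small, no test with that many observations meets both error bounds.

### 2.1 The Optimal Curtailed Test

Let $M_k$ be the index of the $(k+1)$th side effect, so that the design $(N,k)$ stops at $\min\{M_k,N\}$. Put $k^*=\lceil k^-_{N^*}\rceil$. Since $k_N^-$ is nondecreasing in $N$, every feasible design has $N\ge N^*$ and $k\ge k^*$. Therefore $(N^*,k^*)$ stops no later than any other feasible design, on every sample path.

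Write $ASN^*$ for its ASN, and $ASN^R$ for that of the curtailed randomized design $(N^R,K)$, with $K$ drawn in advance. The next result shows that $D$ also governs the sequential cost.

**Theorem 1.** *For fixed $\theta_0,\theta\in(0,1)$, as $\delta\to0$,*

$$ASN^*(\theta)-ASN^R(\theta)=\min\{1,\theta_0/\theta\}\,D+O(1),$$

*where the implied constant may also depend on $\theta_0$ and $\theta$.*

*Proof.* Let $a(N,k)=E_\theta\min\{M_k,N\}$. Wald's identity gives $\theta a(N,k)=E_\theta\min\{S_N,k+1\}$. Using these two expressions in turn,

$$a(N+1,k)-a(N,k)=P_\theta(S_N\le k),\qquad a(N,k+1)-a(N,k)=\theta^{-1}P_\theta(S_N>k+1).$$

By Lemma 1, both $(N^R,K)$ and $(N^*,k^*)$ have $y=O(1)$. Join them by a lattice path on which $y=O(1)$, with $D$ horizontal steps, $\theta_0D+O(1)$ upward steps and $O(1)$ downward steps.

Along this path, $P_\theta(S_N>k)$ and $P_\theta(S_N>k+1)$ equal $\Pi+O(\delta)$, where $\Pi$ is $0$, $\alpha$ or $1$ according as $\theta<\theta_0$, $\theta=\theta_0$ or $\theta>\theta_0$. For $\theta\ne\theta_0$ this follows from Chebyshev's inequality. For $\theta=\theta_0$ it holds because $k=k_N^-+O(1)$ and each binomial atom is $O(\delta)$. The increments therefore sum to

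$$(1-\Pi)D+\Pi\theta_0D/\theta+O(1+\delta D),$$

and $\delta D=O(1)$. $\Box$

## 3. The Cost of Not Randomizing

Put $\eta=\sqrt{\delta/2}$ and define

$$A=\begin{pmatrix}\eta&0\\-\theta_0/\eta&1/\eta\end{pmatrix},\qquad \Lambda=A\mathbb Z^2,\qquad \Gamma=A(\mathbb Z^2-V).$$

The lattice $\Lambda$ has covolume one, and a design corresponds to the point $(u,v)=(\eta x,y/\eta)$ of its translate $\Gamma$. By (3), for $|x|\le36/\delta$,

$$\begin{aligned}\rho u+2C\eta\le v\le(1+\rho)u-2C\eta\ &\Longrightarrow\ \text{feasible},\\ \text{feasible}\ &\Longrightarrow\ \rho u-2C\eta\le v\le(1+\rho)u+2C\eta.\end{aligned} \tag{5}$$

With $\|\cdot\|$ denoting the distance to the nearest integer, let

$$\omega(\delta)=\min_{q\ge1}\max\{q\delta,\ \|q\theta_0\|\}.$$

This function is nondecreasing, and $\omega(\delta/2)\ge\omega(\delta)/2$.

**Lemma 2.** *For $0<\delta<1$ we have $\delta\le\omega(\delta)\le\sqrt\delta$. Every translate of $\Lambda$ contains a point with*

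$$\rho u+2\le v\le(1+\rho)u-2,\qquad 0<u\le36\eta/\omega(\delta).$$

*Proof.* Let $w$ be a nonzero vector of $\Lambda$ of least supremum norm $\lambda$. Minkowski's theorem gives $\lambda\le1$ whenever $\eta<1$, so $w$ is not vertical and $\eta\lambda=\omega(\delta/2)$. Hence $\omega(\delta/2)\le\sqrt{\delta/2}$ for all $\delta<2$, which is the upper bound on $\omega$. The lower bound is immediate.

The lattice lies on lines parallel to $w$ at mutual distance $1/|w|$, with spacing $|w|$ along each line. Since $\lambda\le|w|\le\sqrt2\lambda$, every point of the plane is within $(|w|+1/|w|)/2\le s:=2/\lambda$ of any given translate of $\Lambda$.

Take a point of the translate within $s$ of $(8s,\,8s(\rho+\frac12))$. It satisfies $v-\rho u\ge2s$ and $(1+\rho)u-v\ge s$, where $s\ge2$. Also $0<u\le9s=18\eta/\omega(\delta/2)\le36\eta/\omega(\delta)$. $\Box$

Since $D=D(\delta)$ oscillates rapidly, we first determine its upper envelope.

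**Theorem 2.** *For all sufficiently small $\delta$, uniformly in $\theta_0\in I$,*

$$\frac1{7\,\omega(\delta)}\le\max_{\delta\le\delta'\le2\delta}D(\delta')\le\frac{40}{\omega(\delta)}.$$

*Proof.* By (5), the point of $\Gamma$ supplied by Lemma 2 is a feasible design with $x\le36/\omega(\delta)$. Thus $D(\delta)\le36/\omega(\delta)+O(1)\le40/\omega(\delta)$. The upper bound follows because $\omega$ is nondecreasing.

For the lower bound, write $\omega=\omega(\delta)$ and choose integers $q\ge1$ and $p$ with $q\delta\le\omega$ and $|q\theta_0-p|\le\omega$. As $\delta'$ ranges over $[\delta,2\delta]$, the number $t$ in (2) covers an interval $[T,3T/2]$ with $T\asymp1/\delta$. We have

$$q\bar k-p\bar n=(q\theta_0-p)t^2+qz_\alpha\sigma_0t+qc_0.$$

A quadratic polynomial whose oscillation on $[T,3T/2]$ is at most one has linear coefficient $O(1/T)$, as one sees by rescaling to $[1,3/2]$. Here that coefficient is at least $z_\alpha\sigma_0$. Consequently, for some $\delta'\in[\delta,2\delta]$, we have $q\bar k-p\bar n\in\mathbb Z+\frac12$.

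For this $\delta'$, let $(x,y)$ be the coordinates of $(N^*,k^*)$. Then

$$qy+(q\theta_0-p)x=(qk^*-pN^*)-(q\bar k-p\bar n)\in\mathbb Z+\tfrac12.$$

By (3), $|y|\le2\delta|x|+O(\delta)$, and hence $\frac12\le3\omega|x|+O(\omega)$. Since $x=D(\delta')+O(1)$, we obtain $D(\delta')\ge1/(6\omega)-O(1)\ge1/(7\omega)$. $\Box$

Let $\mu\in[2,\infty]$ be the supremum of those $\nu$ for which $\|q\theta_0\|\le q^{1-\nu}$ for infinitely many $q$. For irrational $\theta_0$ this is the irrationality exponent, which equals $2$ almost everywhere. For rational $\theta_0$ this definition gives $\mu=\infty$. Recall that $\theta_0$ is *badly approximable* if $\inf_q q\|q\theta_0\|>0$.

**Corollary 1.** *Fix $\theta_0\in(0,1)$ and let $\delta\to0$. Then:*

*(i) $D=o((N^*)^{1/2})$ if and only if $\theta_0$ is irrational;*

*(ii) $D=O((N^*)^{1/4})$ if and only if $\theta_0$ is badly approximable, and $D=o((N^*)^{1/4})$ never holds;*

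*(iii)* $\displaystyle\limsup_{\delta\to0}\frac{\log(1+D)}{\log N^*}=\frac12\Big(1-\frac1\mu\Big).$

*Proof.* We use Theorem 2 and $N^*\asymp\delta^{-2}$. Part (i) holds because $\omega(\delta)/\delta\to\infty$ exactly when $\theta_0$ is irrational.

For (ii), note that $\delta\inf_q q\|q\theta_0\|\le\omega(\delta)^2\le\delta$. If $\theta_0$ is irrational and $q\|q\theta_0\|\to0$ along a sequence, then $\delta=\|q\theta_0\|/q$ gives $\omega(\delta)^2/\delta\to0$. Rational $\theta_0$ are covered by (i).

For (iii), if $\nu>\mu$ then $\|q\theta_0\|\ge c\,q^{1-\nu}$ for all $q$ and some $c>0$. Separating the cases $q\ge\delta^{-1/\nu}$ and $q<\delta^{-1/\nu}$ gives $\omega(\delta)\ge\min\{1,c\}\delta^{1-1/\nu}$. When $\mu=\infty$ we use $\omega(\delta)\ge\delta$ instead. If $1<\nu<\mu$, the choice $\delta=q^{-\nu}$ gives $\omega(\delta)\le\delta^{1-1/\nu}$ for infinitely many $q$. $\Box$

**Remark 2.** Let $N^{**}$ be the sample size from which on every $N$ belongs to a feasible design, that is, the end of the saw-tooth. Then

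$$N^{**}-N^R=2/\delta+O(1/\omega(\delta)). \tag{6}$$

The upper bound is in Lemma 1. For the lower bound, $N$ has no feasible threshold if an integer $k$ satisfies $k_N^+-1<k<k_N^-$. By (3), these inequalities describe, up to $O(\delta)$, the point reflection of our wedge with its vertex at $x=2/\delta$. Lemma 2 places an integer point in it within horizontal distance $36/\omega(\delta)$ of that vertex.

For irrational $\theta_0$, therefore, the cost of order $N^{1/2}$ belongs to the end of the saw-tooth, and the first feasible design comes much earlier.

### 3.1 Asymptotic Distribution

Let $X$ be the space of planar lattices of covolume one and $Y$ the space of their translates, each with its invariant probability measure. A random element of $Y$ is a random element of $X$ shifted by a uniform vector of its torus.

Let $p_0(s)$ be the probability that a random element of $Y$ misses a given triangle of area $s$. By invariance, the shape and position of the triangle are immaterial. The expected number of points in a set equals its area, so $p_0$ is Lipschitz. Define $R$ by

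$$P(R>r)=p_0(r^2/2).$$

Elkies and McMullen (2004) computed $p_0$ explicitly and proved that $p_0''$ is the limiting density of the gaps in $\sqrt n$ modulo one. Their formulas give, in particular,

$$P(R\le r)=\frac{r^2}2-\frac{3r^4}{4\pi^2}\quad(0\le r\le1),\qquad P(R>r)\sim\frac3{\pi^2r^2}\quad(r\to\infty).$$

The following theorem is our main result.

**Theorem 3.** *Fix $\alpha,\beta\in(0,1/2)$.*

*(a) Let $\theta_0$ be uniformly distributed on a compact interval $I\subset(0,1)$ of positive length. Then, as $\delta\to0$,*

$$\sqrt{\delta/2}\;D\xrightarrow{d}R\qquad\text{and}\qquad E(D)\sim\frac{64\sqrt2}{5\pi^2}\,\delta^{-1/2}.$$

*(b) For almost every $\theta_0\in(0,1)$ the following holds. Fix $0<\delta_0<1-\theta_0$, and draw $\delta$ from $[\varepsilon,\delta_0]$ with density proportional to $1/\delta$. Then $\sqrt{\delta/2}\,D\xrightarrow{d}R$ as $\varepsilon\to0$.*

*Proof.* We use two standard facts about $\Lambda$. First, in setting (a) its law converges to the invariant measure on $X$. This is the equidistribution of expanding horocycle segments (Eskin and McMullen, 1993; Marklof and Strömbergsson, 2010, Section 5).

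Second, the same convergence holds in setting (b) for almost every $\theta_0$. This is Birkhoff's theorem for the ergodic flow $\operatorname{diag}(\eta,1/\eta)$, run in the time $\log(1/\eta)$. Indeed, the generic lattices form a set of full measure that is invariant under upper triangular matrices. By Fubini's theorem, this set contains $\left(\begin{smallmatrix}1&0\\-\theta_0&1\end{smallmatrix}\right)\mathbb Z^2$ for almost every $\theta_0$.

Lemma 3 in Section 6 shows that the shift in $\Gamma$ is asymptotically uniform given $\Lambda$. In setting (b) we sum that lemma over dyadic ranges of $\delta$. Hence, in both settings, the law of $\Gamma$ converges to the invariant measure on $Y$.

For $0<3\gamma<r$, consider the triangles

$$T_\pm=\{(u,v):\ \rho u\mp\gamma\le v\le(1+\rho)u\pm\gamma,\ \ u\le r\pm\gamma\},$$

whose areas are $(r\pm3\gamma)^2/2$. By (5) and $N^R=\bar n+O(1)$, for small $\delta$,

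$$\Gamma\cap T_-\ne\emptyset\ \Longrightarrow\ \eta D\le r\ \Longrightarrow\ \Gamma\cap T_+\ne\emptyset.$$

In setting (b), $\delta$ is small with probability tending to one. A random element of $Y$ almost surely avoids the boundaries of $T_\pm$. The probabilities of the two outer events therefore converge to $1-p_0((r\mp3\gamma)^2/2)$. Letting $\gamma\to0$ proves both statements on convergence in distribution.

For the mean in (a), the set of $\theta_0\in[0,1]$ with $\omega(\delta)<h$ has measure at most $\sum_{q<h/\delta}2h\le2h^2/\delta$. Theorem 2 then gives

$$P(\eta D>r)\le\frac{1600}{|I|\,r^2}$$

for all $r>0$ and all small $\delta$. Thus $\eta D$ is uniformly integrable and $\eta E(D)\to E(R)$. Lemma 4 in Section 6 gives $E(R)=64/(5\pi^2)$. $\Box$

For rational $\theta_0$, both the scale and the law are different.

**Theorem 4.** *Let $\theta_0=p/q\in(0,1)$ be fixed and in lowest terms. Draw $\delta$ from $[\varepsilon,2\varepsilon]$ with density proportional to $1/\delta$. As $\varepsilon\to0$, the variable $\delta D$ converges in distribution to the uniform law on $\big(0,\,2/(q(1+\rho))\big)$.*

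*Proof.* Let $w$ be the fractional part of $p\bar n-q\bar k=-q(z_\alpha\sigma_0t+c_0)$. By (2),

$$\frac{d\delta}{\delta}=-(1+O(\delta))\frac{dt}{t}, \tag{7}$$

so $w$ is asymptotically uniform on $(0,1)$. It therefore suffices to show that, for $w$ in a fixed compact subset of $(0,1)$,

$$D=x_0+O(1),\qquad x_0=\frac{2w}{q(1+\rho)\delta},$$

with a constant that may depend on $q$ and on that subset.

The integer points lie on the lines $y\in(w+\mathbb Z)/q$, and on each line they occur once in every $q$ consecutive values of $N$. By (3), the optimal design has $y\ge-O(\delta)$, and hence $y\ge w/q$. The upper edge in (3) then forces $x\ge x_0-O(1)$.

Conversely, take the first integer point on the line $y=w/q$ with $x\ge x_0+2C$. It has $x=x_0+O(1)$ and satisfies $k\le k_N^+$. It also satisfies $k\ge k_N^-$ for small $\delta$, since

$$\frac{\rho\delta x}{2}+C\delta=\frac{\rho}{1+\rho}\cdot\frac wq+O(\delta)<\frac wq.$$

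This point is therefore a feasible design. $\Box$

## 4. Analysis of a Side Effect Monitoring Design

Wang and Boukai (2024) illustrate their procedure with $\alpha=0.05$, $\beta=0.1$ and $\theta_0=0.065=13/200$. For $\delta=0.0065$ the normal approximation gives $N=12811$, whereas (2) gives $\bar n\approx12859$. The difference is essentially the second term of (4), and it is present even if randomization is allowed.

Table 1 compares three quantities: the order of the largest cost in Theorem 2, the asymptotic mean in Theorem 3(a), and the leading term of (6). The entries are evaluations of these formulas, not the results of an exact search.

**Table 1.** The three scales for $\theta_0=0.065$.

| $\delta$ | $1/\omega(\delta)$ | $1.834\,\delta^{-1/2}$ | $2/\delta$ |
|---|---|---|---|
| $6.5\times10^{-3}$ | 15 | 23 | 308 |
| $6.5\times10^{-4}$ | 50 | 72 | 3077 |
| $6.5\times10^{-5}$ | 200 | 227 | 30769 |
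| $6.5\times10^{-7}$ | 7692 | 2275 | 3076923 |

In the first three rows, $1/\omega(\delta)$ grows like $\delta^{-1/2}$ even though $\theta_0$ is rational. The denominator $200$ takes over for $\delta\le200^{-2}$, where $\omega(\delta)=200\delta$. The fourth-root scale is thus relevant to rates quoted as decimals as well.

## 5. Summary and Discussion

The sample size of the optimal non-randomized design consists of a smooth part, given by (4), and an arithmetic part $D$. We found the upper envelope of $D$ for every $\theta_0$, with a growth exponent in $N^*$ between $1/4$ and $1/2$. We also found its limit law for random $\theta_0$, and, after averaging in $\delta$, for almost every $\theta_0$ and for rational $\theta_0$. By Theorem 1, the excess ASN at a fixed $\theta$ is a constant multiple of $D$, up to a bounded term.

These results concern threshold designs as in (1), with fixed error bounds and with $\theta_0$ bounded away from $0$ and $1$. They do not cover the Poisson regime $\theta_0\to0$, or tests that use the order of the observations as a substitute for randomization. We have not obtained rates of convergence in Theorem 3.

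## 6. Auxiliary Results and Proofs

*Proof of Lemma 1.* Let $\sigma^2=\theta(1-\theta)$ and $\zeta=(k+\frac12-N\theta)/(\sigma\sqrt N)$, and let $\phi$ be the standard normal density. By Uspensky (1937, Chapter VII),

$$G_{N,\theta}(k)=\Phi(\zeta)+\frac{1-2\theta}{6\sigma\sqrt N}(1-\zeta^2)\phi(\zeta)+O(1/N),$$

uniformly in the integer $k$ and in $\theta$ in compact subsets of $(0,1)$. The main terms have second derivative $O(1/N)$ in $k$, so the expansion also holds for real $k\in[-1,N]$.

If $G_{N,\theta}(k)=\Phi(z)$ with $z$ fixed, we obtain first $\zeta=z+O(N^{-1/2})$ and then

$$\zeta=z+\frac{(1-2\theta)(z^2-1)}{6\sigma\sqrt N}+O(1/N).$$

It follows that $k_N^\pm=\kappa^\pm(N)+O(N^{-1/2})$. This error is $O(\delta)$ for $N\ge\bar n/2$.

Since $1/t=\delta/((z_\alpha+z_\beta)\sigma_0)+O(\delta^2)$, we have

$$(\kappa^-)'(\bar n)=\theta_0+\frac{\rho\delta}2+O(\delta^2),\qquad (\kappa^+)'(\bar n)=\theta_0+\frac{(1+\rho)\delta}2+O(\delta^2).$$

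Both second derivatives are $O(\delta^3)$ for $n\ge\bar n/2$. Taylor's formula now gives (3).

In particular, $k_N^+-k_N^-=\delta x/2+O(\delta)$ for $|x|\le36/\delta$. This difference is nonnegative exactly when $N\ge N^R$, so $N^R=\bar n+O(1)$.

Finally, $\kappa^+-\kappa^-$ is convex. For all $x\ge0$ we therefore have $k_N^+-k_N^-\ge(\delta/2-O(\delta^2))x-O(\delta)$. After enlarging $C$, the right side is at least one whenever $x\ge2/\delta+C$. An interval of that length contains an integer. $\Box$

For $f\in C_c(Y)$, let $\bar f(\Lambda)=\int_{\mathbb R^2/\Lambda}f(\Lambda+\xi)\,d\xi$, so that $\bar f\in C_c(X)$. We write $e(s)=e^{2\pi is}$.

**Lemma 3.** *Let $f\in C_c(Y)$. Then*

*(a)* $\displaystyle\int_I\big(f(\Gamma)-\bar f(\Lambda)\big)\,d\theta_0\to0$ *as $\delta\to0$;*

*(b) for every $\theta_0\in(0,1)$,* $\displaystyle\int_\varepsilon^{2\varepsilon}\big(f(\Gamma)-\bar f(\Lambda)\big)\frac{d\delta}\delta\to0$ *as $\varepsilon\to0$.*

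*Proof.* Let $F_M$ be the product Fejér density on $\mathbb R^2$ whose Fourier transform is supported in $[-M,M]^2$. The functions $\Gamma\mapsto\int f(\Gamma+\xi)F_M(\xi)\,d\xi$ belong to $C_c(Y)$, because the fibres of $Y\to X$ are compact. They converge uniformly to $f$ as $M\to\infty$, and they have the same $\bar f$. We may therefore assume that $f$ has this form, with $M$ fixed.

For each $A$ we then have a finite Fourier series in the variable $W\in\mathbb R^2$,

$$f(A(\mathbb Z^2-W))=\bar f(A\mathbb Z^2)+\sum_{m\in\mathbb Z^2\setminus\{0\}}b_m(A)\,e(m\cdot W),\qquad |b_m(A)|\le\|f\|_\infty.$$

A coefficient vanishes unless $A\mathbb Z^2$ lies in a fixed compact subset of $X$ and $A^{-\top}m\in[-M,M]^2$. The number of terms is thus bounded independently of $A$. For our matrix $A$, the second condition reads

$$|m_1+\theta_0m_2|\le M\eta,\qquad |m_2|\le M/\eta. \tag{8}$$

Once $M\eta<1$, this forces $m_2\ne0$ for every nonzero $m$.

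Fix a large integer $j$. In case (a), cut $I$ into blocks of length between $\delta/(2j)$ and $\delta/j$. In case (b), cut $[\varepsilon,2\varepsilon]$ into $j$ blocks of equal logarithmic length. If $A$ and $A'$ correspond to the same block, then $A'A^{-1}$ is within $O(1/j)$ of the identity. Indeed, it is a shear by $(\theta_0-\theta_0')/\eta^2$ in case (a), and it is $\operatorname{diag}(\eta'/\eta,\eta/\eta')$ in case (b).

By the uniform continuity of $f$ and $\bar f$, we may freeze $A$ at the left endpoint of each block while letting $V$ vary. The resulting error tends to zero uniformly as $j\to\infty$. It remains to show that, for fixed $j$, the block average of $e(\psi)$ tends to zero, where

$$\psi=m\cdot V=(m_1+\theta_0m_2)t^2+m_2(z_\alpha\sigma_0t+c_0).$$

This must hold uniformly over the blocks and over the nonzero $m$ that satisfy (8) at the left endpoint.

*Case (a).* By (8), $m_1+\theta_0m_2=O(\eta)$ throughout the block. The first two derivatives in $\theta_0$ of $t$ are $O(\delta^{-1})$, and those of $t^2$ are $O(\delta^{-2})$. Since $|m_2|\ge1$, differentiation in $\theta_0$ gives

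$$\psi'=m_2t^2(1+O(\eta)),\qquad \psi''=O(|m_2|\delta^{-2}).$$

One integration by parts bounds the integral of $e(\psi)$ over the block by $O(\delta^2)$. The block has length at least $\delta/(2j)$, so the average tends to zero.

*Case (b).* By (7), it suffices to bound $\int_T^{T'}e(at^2+bt)\,dt/t$, where $T\asymp1/\varepsilon$, $T'\le3T$ and $|b|=|m_2|z_\alpha\sigma_0\ge z_\alpha\sigma_0$.

If $|a|T\le|b|/12$, the derivative of the phase is monotone and at least $|b|/2$ in absolute value. Otherwise, the second derivative is at least $|b|/(6T)$ in absolute value. In either case, van der Corput's lemma (Stein, 1993, Chapter VIII) bounds the integral of $e(at^2+bt)$ over any subinterval by $O(\sqrt T)$. Partial integration then bounds the weighted integral by $O(T^{-1/2})$, which tends to zero. $\Box$

The last lemma uses the L-shaped fundamental domains of Wong and Coppersmith (1974); see also Marklof and Strömbergsson (2013). The same lattice average underlies Vorob'ev's (2016) mean value for the number of gaps of a semigroup with three generators. We claim no novelty for its value, and include the calculation for completeness.

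**Lemma 4.** $E(R)=64/(5\pi^2)$.

*Proof.* We may realize $R$ as the least value of $x_1+x_2$ over the points of a random element of $Y$ in the positive quadrant. Let

$$\Omega=\{(a,b,c,d):\ 0<b,c<\min\{a,d\},\ ad-bc=1\}.$$

To a point of $\Omega$ attach the lattice with basis $e_1=(a,-b)$, $e_2=(-c,d)$, and the set of area one

$$L=\big([0,a)\times[0,d)\big)\setminus\big([a-c,a)\times[d-b,d)\big).$$

From any point of the quadrant outside $L$, we can subtract one of $e_1$, $e_2$, $e_1+e_2$ so as to stay in the quadrant and decrease $x_1+x_2$. Thus $L$ contains the minimizers of all cosets. Having area one, it agrees up to a null set with the set of minimizers. In particular, the lattice determines $L$, so $\Omega$ injects into $X$. Moreover, the conditional mean of $R$ given the lattice is

$$\int_L(x_1+x_2)\,dx=\tfrac12\big[(ad-2bc)(a+d)+bc(b+c)\big]. \tag{9}$$

The Haar measure $da\,db\,dc/a$ gives $X$ total mass $\pi^2/6$. By symmetry, we restrict to $a<d$ and double the measure. Substitute

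$$(a,b,c,d)=\Delta^{-1/2}(1,\,b',\,c',\,\Delta+w),\qquad w=b'c'.$$

The doubled measure becomes $\Delta^{-2}d\Delta\,db'\,dc'$ on the region $0<b',c'<1$, $\Delta>1-w$. Its mass is $\iint(1-b'c')^{-1}db'\,dc'=\pi^2/6$, so $\Omega$ parametrizes almost all of $X$.

In these coordinates, (9) equals $\frac12\Delta^{-3/2}[\Delta^2+\Delta-w(1-b')(1-c')]$. Integrating over $\Delta$ gives $E(R)=3J/\pi^2$, where

$$J=\int_0^1\!\!\int_0^1\Big[\frac{2}{(1-w)^{1/2}}+\frac{2}{3(1-w)^{3/2}}-\frac{2w(1-b')(1-c')}{5(1-w)^{5/2}}\Big]db'\,dc'.$$

Under $(b',c')\mapsto w$, the weights $1$ and $(1-b')(1-c')$ have densities $-\log w$ and $-(1+w)\log w-2(1-w)$, respectively. Put $s=1-w$ and $H(s)=\frac8{15}s^{-3/2}(1-s)(1-6s)$. Then

$$\begin{aligned}J&=\int_0^1\Big[-H'(s)\log(1-s)+\tfrac45(1-s)s^{-3/2}\Big]ds\\&=\Big[-H(s)\log(1-s)-\tfrac8{15}s^{-1/2}+\tfrac{24}5s^{1/2}\Big]_0^1=\frac{64}{15}.\qquad\Box\end{aligned}$$

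## References

A'Hern, R. P. (2001). Sample size tables for exact single-stage phase II designs. *Stat. Med.* 20, 859–866.

Artiles, A. (2023). The minimal denominator function and geometric generalizations. arXiv:2308.08076.

Brown, L. D., Cai, T. T. and DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. *Ann. Statist.* 30, 160–201.

Chen, H. and Haynes, A. (2023). Expected value of the smallest denominator in a random interval of fixed radius. *Int. J. Number Theory* 19, 1405–1413.

Chernick, M. R. and Liu, C. Y. (2002). The saw-toothed behavior of power versus sample size and software solutions. *Amer. Statist.* 56, 149–155.

Eisenberg, B. and Ghosh, B. K. (1980). Curtailed and uniformly most powerful sequential tests. *Ann. Statist.* 8, 1123–1131.

Elkies, N. D. and McMullen, C. T. (2004). Gaps in $\sqrt n$ mod 1 and ergodic theory. *Duke Math. J.* 123, 95–139.

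Eskin, A. and McMullen, C. (1993). Mixing, counting, and equidistribution in Lie groups. *Duke Math. J.* 71, 181–209.

Guenther, W. C. (1969). Use of the binomial, hypergeometric and Poisson tables to obtain sampling plans. *J. Qual. Technol.* 1, 105–109.

Hald, A. (1967). The determination of single sampling attribute plans with given producer's and consumer's risk. *Technometrics* 9, 401–415.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

Marklof, J. (2023). Smallest denominators. arXiv:2310.11251.

Marklof, J. and Strömbergsson, A. (2010). The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Ann. of Math.* 172, 1949–2033.

Marklof, J. and Strömbergsson, A. (2013). Diameters of random circulant graphs. *Combinatorica* 33, 429–466.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

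Thulin, M. (2014). The cost of using exact confidence intervals for a binomial proportion. *Electron. J. Stat.* 8, 817–840.

Uspensky, J. V. (1937). *Introduction to Mathematical Probability*. McGraw-Hill.

Vorob'ev, I. S. (2016). On the Frobenius problem for three arguments. *Sb. Math.* 207, 816–840.

Wang, J. and Boukai, B. (2024). Early detection of treatment's side effect: a sequential approach. arXiv:2401.13760.

Wong, C. K. and Coppersmith, D. (1974). A combinatorial problem related to multimodule memory organizations. *J. ACM* 21, 392–402.
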